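# Robust φ-Divergence Reinforcement Learning Without Function Classes: What Nominal Rollouts Determine

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large state spaces, algorithms for robust φ-regularized Markov decision processes (RRMDPs) rely on a class of value functions and a class of dual functions. We ask how much can be learned from nominal rollouts with neither, and give two results.

First, we determine the exact set of robust values compatible with a given nominal distribution of the return. It is an interval, and a short procedure, *Outside-In Pooling* (OIP), computes its endpoints. This covers a class of divergences containing chi-square, Kullback-Leibler (KL) and conditional value at risk. For total variation with a fail state, the endpoints are the offline and online costs of ski rental.

Second, we show that this interval is the exact worst-case limit of learning on arbitrary state spaces. Ordinary expected-utility maximization attains the limit, and beating it takes $\Omega(\sqrt{|\mathcal S|})$ episodes. For total variation, the optimal approximation factor is $1-1/e$. For chi-square with penalty equal to the largest return $M$, the optimal additive loss is $(31-8\sqrt{15})M\approx0.016M$.

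**Keywords:** Robust reinforcement learning, φ-divergence, return distributions, minimax lower bounds

## 1 Introduction

In ordinary reinforcement learning (RL), a policy can be evaluated without any structural assumption. One runs it and averages the returns, and the number of states plays no role.

Robust RL is different. In an RRMDP (Yang et al., 2023; Zhang et al., 2024), an adversary may change each transition at a price of $\lambda$ times a φ-divergence. The robust value is a nested nonlinear function of the nominal transitions. Panaganti, Wierman and Mazumdar (2024) learn it on large state spaces using two function classes. They require Bellman completeness of the value class and realizability of the dual class.

We ask what these classes buy: *How much of the robust value is already determined by nominal returns? How good a robust policy can be guaranteed without function classes?*

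The answer is known for KL, where the robust value is $-\lambda\log\mathbb E e^{-R/\lambda}$ for the nominal return $R$ (Osogami, 2012). For other divergences the value also depends on when the return becomes predictable.

Our *first main contribution* measures this dependence exactly. For every return distribution, we find the smallest and largest robust value over all state spaces and horizons (Section 2).

Our *second main contribution* converts this range into matching upper and lower bounds for certification and policy learning (Section 3). The lower bounds apply to learners that see entire trajectories. Table 1 gives the results for the four divergences considered by Panaganti et al. (2024).

| Divergence | Smallest value | Largest value | Optimal guarantee |
|---|---|---|---|
| KL (known) | $-\lambda\log\mathbb E e^{-R/\lambda}$ | the same | no loss |
| Chi-square, $M\le2\lambda$ | $v_\uparrow\ge\mathsf H_{4\lambda-M}$ | $v_\downarrow\le\mathsf H_{4\lambda}$ | loss $M\frac{1-\sqrt\theta}{1+\sqrt\theta}$ |
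| $\alpha$-CVaR | $\min R$ | $v_\downarrow\le(\mathbb ER^\alpha)^{1/\alpha}$ | loss $M$ |
| TV with a fail state, $M\ge2\lambda$ | $\mathbb E(R\wedge\lambda)$ | $\min_x\{\mathbb E(R\wedge x)+\lambda\mathbb P(R>x)\}$ | factor $1-1/e$ |

*Table 1. Returns lie in $[0,M]$. OIP computes the exact endpoints $v_\uparrow,v_\downarrow$. Here $\mathsf H_c=1/\mathbb E[(c+R)^{-1}]-c$ and $\theta=1-M^2/(16\lambda^2)$. CVaR is conditional value at risk and TV is total variation.*

**Related Work.** Later guarantees for robust or recursively risk-sensitive RL use tabular models (He et al., 2025; Mortensen and Talebi, 2026), linear structure (Tang et al., 2024), or value and dual classes (Ghosh et al., 2025). Kupper and Schachermayer (2009) showed that entropic risk is essentially the only law-invariant, time-consistent convex risk measure. Our intervals quantify exactly how far other divergences are from law invariance.

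The closest technique is that of Hobson and Klimmek (2012), who bound variance swap prices using the embedding of Perkins (1986). Our extremal models have the same one-jump shape. To our knowledge, the exact intervals and learning limits are new. Appendix A gives further credits.

**Notation.** We write $x\wedge y=\min\{x,y\}$ and $B_p=(1-p)\delta_0+p\delta_M$. Laws are finitely supported in $[0,M]$ unless stated otherwise. The Kolmogorov distance $d_K$ is the largest difference between two distribution functions.

## 2 Robust φ-Regularized Evaluation from Nominal Returns

**Finite-Horizon RRMDP.** States and actions form finite sets of arbitrary size, the horizon is $H$, and the nominal kernel is $P^o$. Rewards $r_h(s,a)\in[0,1]$ are known. The initial state is fixed and $r_0=0$. Policies are deterministic and may depend on the history. The return $R=\sum_{h<H}r_h$ is at most $M$ on every nominal trajectory.

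Let $\varphi\ge0$ be closed and convex on $[0,\infty)$, with $\varphi(1)=0$. The robust value $V^\pi=V_0^\pi$ is defined on histories by $V_H^\pi=0$ and

$$V_h^\pi=r_h+\mathcal E(V_{h+1}^\pi),\qquad \mathcal E(X)=\inf_{Q\ll P}\{\mathbb E_QX+\lambda D_\varphi(Q,P)\}. \tag{1}$$

Here $P$ is the nominal law of the next state and $D_\varphi(Q,P)=\mathbb E_P\varphi(dQ/dP)$. By duality (Lemma 1),

$$\mathcal E(X)=\max_\eta\{\eta+\mathbb Eu(X-\eta)\},\qquad u(x)=\inf_{t\ge0}\{tx+\lambda\varphi(t)\}. \tag{2}$$

**Total Variation with a Fail State.** Panaganti et al. (2024) analyze TV under a fail-state assumption. Their backup is $r_h+\max_{0\le\eta\le\lambda}\{\eta-\mathbb E(\eta-V_{h+1}^\pi)_+\}$. The maximum is attained at $\eta=\lambda$, so

$$V_h^\pi=r_h+\mathbb E(V_{h+1}^\pi\wedge\lambda). \tag{3}$$

We call (3) the *TV model*.

### 2.1 Problem Conceptualization

For a law $\nu$, let $V_-(\nu)$ and $V_+(\nu)$ be the infimum and supremum of $V^\pi$ over all MDPs and policies whose nominal return has law $\nu$. Define

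$$I(\nu)=[V_-(\nu),V_+(\nu)],\qquad \Gamma=\sup_\nu\big(V_+(\nu)-V_-(\nu)\big).$$

Call $U:[0,M]\to[0,1]$ *calibrated* if $x\in I(B_{U(x)})$ for every $x$. Our first observation holds for general φ.

**Proposition 1.** *Consider model (1) with $u$ finite on $[-M,M]$.*

1. *Every interior point of $I(\nu)$ is attained, and a calibrated $U$ exists.*
2. *For calibrated $U$, we have $I(\nu)\subseteq I(B_{\mathbb E_\nu U})$. Hence $\Gamma$ is the supremum of the widths of the intervals $I(B_p)$.*
3. *$V_+(B_p)$ is nondecreasing in $p$. For calibrated $U$, a policy maximizing $\mathbb EU(R)$ has robust suboptimality at most $\Gamma$.*

To compute the intervals we use one condition on φ.

**Assumption 1 (Monotone Curvature).** The function φ is $C^2$ on $(0,\infty)$, and $t\varphi''(t)$ is positive and monotone. Set $\sigma=+1$ if it is nondecreasing and $\sigma=-1$ otherwise. If $\sigma=-1$, assume also that $\lambda\varphi'(\infty)>M$.

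Every Cressie–Read divergence has monotone $t\varphi''(t)$. KL and chi-square have $\sigma=+1$, while squared Hellinger distance and reverse KL have $\sigma=-1$.

We also treat $\alpha$-CVaR for $0<\alpha<1$, with $\sigma=+1$. There φ is zero on $[0,1/\alpha]$ and infinite elsewhere, and $u(x)=(x\wedge0)/\alpha$.

The extremal models are built from rare transitions. Let $w$ be a positive solution of $w'/w=1/u$ on each side of zero, extended continuously by $w(0)=0$. It increases with distance from zero. For CVaR, only the negative side is defined.

**Proposition 2.** *Let Assumption 1 hold, let $a\ne b$ lie in $[0,M]$, and let $0<p<1$. Consider a chain of $n$ steps. Each step exits to return $a$ with probability $1-p^{1/n}$, and survival gives return $b$. The robust value is $y+O(1/n)$, where $y$ lies between $a$ and $b$ and*

$$w(a-y)=p\,w(a-b). \tag{4}$$

*The same holds for CVaR when $a<b$.*

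Thus two outcomes can be pooled into a single outcome $y$. It remains to find the best order in which to pool.

### 2.2 Outside-In Pooling

OIP always feeds the lowest outcome into the highest.

> **Algorithm 1: Outside-In Pooling (OIP)**
>
> **Input:** $\nu=\sum_{i=1}^n m_i\delta_{x_i}$, with $x_1<\dots<x_n$ and all $m_i>0$.
>
> While more than one atom remains:
>
> 1. Transfer mass $t$ from the lowest atom to the highest. Move the highest atom down to the point $y(t)>x_1$ satisfying $(m_n+t)\,w(x_1-y(t))=m_n\,w(x_1-x_n)$.
> 2. Increase $t$ until $t=m_1$ or $y(t)=x_{n-1}$.
> 3. Remove empty atoms, merge coinciding atoms, and relabel.
>
> **Output:** the position $v_\downarrow(\nu)$ of the last atom.

There are at most $n-1$ rounds. The mirrored algorithm feeds the highest atom into the lowest, which moves up according to

$$(m_1+t)\,w(x_n-y(t))=m_1\,w(x_n-x_1).$$

Its output is $v_\uparrow(\nu)$. For CVaR, set $v_\uparrow(\nu)=x_1$.

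The function $w$ is elementary in the standard cases:

| Divergence | $w(d)$ |
|---|---|
| KL, $\varphi=t\log t-t+1$ | $\lvert e^{d/\lambda}-1\rvert$ |
| Chi-square, $\varphi=(t-1)^2$ | $\lvert d\rvert/(4\lambda-d)$ for $d\le2\lambda$, and $e^{d/\lambda-2}$ beyond |
| Hellinger, $\varphi=(\sqrt t-1)^2$ | $\lvert d\rvert e^{d/\lambda}$ |
| CVaR | $\lvert d\rvert^\alpha$ for $d<0$ |

### 2.3 Performance Guarantee: The Exact Range

**Theorem 1.** *Under Assumption 1, or for CVaR, every law $\nu$ satisfies*

$$I(\nu)=\begin{cases}[v_\uparrow(\nu),v_\downarrow(\nu)],&\sigma=+1,\\ [v_\downarrow(\nu),v_\uparrow(\nu)],&\sigma=-1.\end{cases}$$

To state its consequences, let $\lambda'=\lambda\varphi''(1)$ and define

$$p_\downarrow(x)=\frac{w(-x)}{w(-M)},\qquad p_\uparrow(x)=1-\frac{w(M-x)}{w(M)},\qquad U_{\rm KL}(x)=\frac{1-e^{-x/\lambda'}}{1-e^{-M/\lambda'}}.$$

**Corollary 1.**

1. *Under Assumption 1, $\Gamma=\max_p|p_\downarrow^{-1}(p)-p_\uparrow^{-1}(p)|$, and $U_{\rm KL}$ is calibrated.*
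2. *For chi-square with $M\le2\lambda$, in the notation of Table 1,*
$$\mathsf H_{4\lambda-M}\le V^\pi\le\mathsf H_{4\lambda},\qquad \Gamma=M\frac{1-\sqrt\theta}{1+\sqrt\theta}.$$
3. *For CVaR, $V^\pi\le(\mathbb ER^\alpha)^{1/\alpha}$ and $\Gamma=M$.*

In the TV model, the timing of rewards matters as well.

**Theorem 2.** *In the TV model,*

$$V_-(\nu)=\mathbb E_\nu(R\wedge\lambda),\qquad V_+(\nu)=\min_{x\ge0}\{\mathbb E_\nu(R\wedge x)+\lambda\mathbb P_\nu(R>x)\}.$$

*Let $\beta=(M/\lambda-1)_+\wedge1$. Then $V_-\ge(1-\beta e^{-\beta})V_+$, this constant is optimal, and $\Gamma=\lambda\beta e^{-\beta}$.*

For $M\ge2\lambda$, the constant is $1-1/e$. Proofs for this section are in Appendix D.

## 3 Robust φ-Regularized Reinforcement Learning Without Function Classes

**Rollout Access.** The learner knows everything except $P^o$. It runs $N$ nominal episodes with adaptively chosen policies and observes every state, action and reward.

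### 3.1 Problem Conceptualization

We study two tasks. *Certification* asks for an interval that contains $V^\pi$ with probability at least $1-\delta$, whatever the MDP. *Policy learning* asks for a policy that competes with a class $\Pi$ in robust value.

Return laws can be estimated on any state space, so Section 2 suggests procedures for both tasks. These procedures discard the observed states. We will show that, in the worst case, nothing is lost by doing so.

### 3.2 Return-Based Certification and Learning

Under Assumption 1, set

$$K=\sup_{0<|d|\le M}\frac{1-u'(d)}{u(d)},\qquad C=Me^{3KM},\qquad U=U_{\rm KL}.$$

For KL and chi-square, $K\le1/\lambda$. In the TV model, set $C=2M$ and $U(x)=(x\wedge\lambda)/\lambda$. Let $\varepsilon_N=\sqrt{\log(2/\delta)/(2N)}$.

> **Algorithm 2: Return-Based Robust RL**
>
> **Certification.** Form the empirical law $\hat\nu$ of $N$ returns of $\pi$. Output $[V_-(\hat\nu)-C\varepsilon_N,\ V_+(\hat\nu)+C\varepsilon_N]$.
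>
> **Learning.** Use any non-robust method to find $\hat\pi$ with $\mathbb E^{\hat\pi}U(R)\ge\max_{\pi\in\Pi}\mathbb E^\pi U(R)-\varepsilon$.

The learning step is ordinary RL once the accumulated reward is added to the state. For example, comparing $n$ rollouts of each policy achieves $\varepsilon=\sqrt{2\log(2|\Pi|/\delta)/n}$ with probability at least $1-\delta$, by Hoeffding's inequality.

### 3.3 Performance Guarantee: Matching Bounds

**Theorem 3.** *Suppose Assumption 1 holds, or consider the TV model.*

1. *With probability at least $1-\delta$, the certificate contains $V^\pi$, and its endpoints are within $2C\varepsilon_N$ of those of $I(\nu)$, where $\nu$ is the true return law.*
2. *Under Assumption 1, $V^{\hat\pi}\ge\max_{\pi\in\Pi}V^\pi-\Gamma-C\varepsilon$.*
3. *In the TV model, $V^{\hat\pi}\ge(1-\beta e^{-\beta})\max_{\pi\in\Pi}V^\pi-\lambda\varepsilon$.*

These bounds involve no coverage coefficient, function class or number of states. Their leading terms cannot be improved.

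**Theorem 4.** *Consider model (1) for any φ, or the TV model. Fix a law $\nu$ and $\varepsilon\in(0,1)$. For every $N$, there is a finite family of MDPs on $O(N^2)$ states, differing only in $P^o$, in which every policy has return law $\nu$ and the following hold.*

1. *Suppose an $N$-episode certificate for the policy "always take action 1" has coverage $1-\delta$ throughout the family. On some member, it contains $[V_-(\nu)+\varepsilon,V_+(\nu)-\varepsilon]$ with probability at least $1-2\delta-\varepsilon$.*
2. *For every $N$-episode learner, some member has $\max_\pi V^\pi\ge V_+(\nu)-\varepsilon$, while $V^{\hat\pi}\le V_-(\nu)+\varepsilon$ with probability at least $1-\varepsilon$.*

*The horizon, number of actions and implied constant do not depend on $N$.*

Taking $\nu$ nearly extremal shows that the loss $\Gamma$ and the factor $1-\beta e^{-\beta}$ are optimal. Any fixed improvement requires $\Omega(\sqrt{|\mathcal S|})$ episodes. Proofs are in Appendix E.

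**Remark 1.** One episode simulates an offline transition drawn from a behavior policy's nominal occupancy. Theorem 4 therefore also covers hybrid learners, with such samples counted in $N$.

## 4 Theoretical Discussions and Final Remarks

**Discussions on Proof Sketch.** Reversing OIP and applying Proposition 2 gives models whose values approach $v_\downarrow$. The harder part is to exclude all other models. From the run of OIP, we construct a utility $f$ that satisfies Jensen's inequality for the robust backup and whose mean is conserved by every pooling round. In general $f$ is not concave, so the optimization over the dual variable requires a separate argument.

**Theoretical Guarantee Discussions.** Maximizing $\mathbb EU_{\rm KL}(R)$ is the KL-regularized problem with weight $\lambda\varphi''(1)$. Without function classes, solving that problem is therefore minimax optimal for *every* divergence satisfying Assumption 1.

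For chi-square with large $\lambda/M$, the optimal loss is asymptotic to $M^3/(64\lambda^2)$. Ignoring robustness can lose $M^2/(16\lambda)$, as a choice between a sure $M/2$ and a one-step fair lottery shows.

Thus the worst-case value of structural assumptions differs sharply between divergences. It is zero for KL and about 1.6% of the range for chi-square at $\lambda=M$. It is a $1/e$ fraction of the value for TV with $M\ge2\lambda$, and the entire range for CVaR.

**Discussion of Scope.** The intervals are valid for every horizon, while sharpness allows the horizon to grow. With random initial states or randomized policies, the lower endpoint remains valid but the upper endpoint can fail. We do not treat discounted penalties or simulators that reset to visited states. For divergences outside Theorems 1 and 2, Proposition 1 and Theorem 4 apply as stated, but we give no formula for $\Gamma$.

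## 5 Conclusion

Nominal returns determine the robust value up to an explicitly computable interval. On arbitrary state spaces, observing full trajectories cannot improve on this interval in the worst case. Its width measures exactly what value and dual function classes are needed to resolve.

# Supplementary Materials

## A Related Works

**Nested Risk.** Recursion (1) is a recursive optimized certainty equivalent, studied in tabular RL by Xu, Gao and He (2023). Iancu et al. (2015) compare static and nested coherent risk measures on a given tree. Lacker (2018) relates weak time consistency to chain-rule inequalities for divergences. Xu, Xu and Zhou (2022) minimize a nonlinear expectation over variables with a given law in a Brownian filtration. In our problem the filtration varies.

**Proof Techniques.** Hobson and Klimmek (2012) optimize an additive functional of a martingale with known initial value and terminal law. We borrow their geometry and the idea of a pathwise certificate. Our process obeys a nonlinear recursion, and its initial value is the unknown.

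The constant $e/(e-1)$ for ski rental is due to Karlin et al. (1994). Our contribution for TV is to identify it as the exact limit of robust learning. Hiding information in observations that never repeat is a standard lower-bound device (Barber, 2020; Foster et al., 2022).

## B Useful Technical Results

**Lemma 1** (Ben-Tal and Teboulle, 2007; see also Panaganti et al., 2024, Proposition 1). *For finitely supported $X$, the infimum in (1) equals $\sup_{\eta\in\mathbb R}\{\eta+\mathbb Eu(X-\eta)\}$.*

The function $u$ is concave, with $u(0)=0$ and $u(x)\le x$. So $1$ is a supergradient at zero, and a maximizer exists in $[\min X,\max X]$.

By (1), $\mathcal E$ is monotone and commutes with adding constants. It is therefore 1-Lipschitz in the supremum norm. If $u$ is finite on $[-M,M]$, then (2) shows that $\mathcal E$ is also continuous in the outcome probabilities.

**Lemma 2** (Massart, 1990). *The empirical law $\hat\nu$ of $N$ independent samples from $\nu$ satisfies $\mathbb P(d_K(\hat\nu,\nu)>t)\le2e^{-2Nt^2}$.*

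## C Useful Foundational Results

**Trees.** In model (1), we may move all rewards to the end, because $\mathcal E$ commutes with adding constants. An MDP and a policy then give a finite probability tree with payoff $R$ at its leaves. Each node's value is $\mathcal E$ of its children's values.

Conversely, every such tree is realized by an MDP. Pad the leaves to a common depth with deterministic zero-reward steps, then pay $R$ in $\lceil M\rceil$ equal installments. Two trees with the same payoff law can thus be realized with the same law of the *reward sequence*.

Replacing leaves by subtrees whose values are within $\varepsilon$ of the old payoffs changes the root value by at most $\varepsilon$.

**The Slope of $u$.** Under Assumption 1, $\ell=u'$ solves $\lambda\varphi'(\ell(x))=-x$, except that $\ell(x)=0$ when $x\ge-\lambda\varphi'(0+)$. It is finite and continuous on $[-M,M]$, with $\ell(0)=1$. Where it is positive,

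$$(\log\ell)'=-\frac1{\lambda\,\ell\,\varphi''(\ell)}.$$

Hence $\ell$ is log-concave if $\sigma=+1$. If $\sigma=-1$, then $\varphi'(0+)=-\infty$, so $\ell$ is positive and log-convex.

For CVaR, define $\ell$ to be $1/\alpha$, $1$ and $0$ on negative, zero and positive arguments respectively. This is a log-concave choice of supergradient.

**Two Frames.** We call $(u,\ell,w,\mathcal E)$ the *direct frame*. The *mirrored frame*, used only under Assumption 1, replaces these objects by

$$-u(-x),\qquad \ell(-x),\qquad w(-x),\qquad M-\mathcal E(M-X).$$

In the mirrored frame, $u$ is convex and (2) holds with a minimum. A tree with payoff $R$ and value $V$ becomes one with payoff $M-R$ and value $M-V$. Algorithm 1 then outputs $M-v_\uparrow(\nu)$.

For the rest of this appendix, fix either frame and use the same symbols for its objects. In both frames, $u<0$ on negative arguments, $w'/w=1/u$, and $\sigma\log\ell$ is concave. For $d<0$, define

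$$k(d)=\frac{1-\ell(d)}{u(d)},\qquad N_d(z)=1-\ell(z)-k(d)u(z).$$

**Lemma 3.** *For arguments in $[-M,M]$:*

1. *$\sigma N_d(z)\le0$ for $d\le z\le0$, and $\sigma N_d(z)\ge0$ for $z\le d$ or $z\ge0$.*
2. *If $e\le0$, then $\sigma u(x)\ge\sigma[u(e)+\ell(e)u(x-e)]$.*

*Proof.* Under Assumption 1, $d\ell/du=(\log\ell)'$ wherever $\ell>0$. Where $\ell=0$, both $u$ and $\ell$ are constant. Thus $\sigma\ell$ is a concave function of $u$, and $\sigma N_d$ is a convex function of $u$. It vanishes at the distinct points $u(d)$ and $0$, which proves part 1.

For CVaR, part 1 follows from $N_d(z)=(1-1/\alpha)(1-z/d)$ for $z<0$, $N_d(0)=0$, and $N_d(z)=1$ for $z>0$.

For part 2, write

$$u(x)-u(e)-\ell(e)u(x-e)=\int_0^{x-e}\big[\ell(e+z)\ell(0)-\ell(e)\ell(z)\big]\,dz.$$

The pairs $(e+z,0)$ and $(e,z)$ have equal sums. For $z>0$, the first pair lies between the second, so $\sigma$ times the integrand is nonnegative. For $z<0$, the nesting and the sign are reversed. The orientation of the integral gives the claim. ∎

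The next lemma is the main step.

**Lemma 4 (Utility Certificate).** *Let $y_0$ be the output of Algorithm 1 on $\nu$ in the chosen frame. There is $f:[0,M]\to\mathbb R$ such that:*

- *(a) $\mathbb E_\nu f=0$.*
- *(b) $\sigma f(x)>0$ whenever $\sigma(x-y_0)>0$.*
- *(c) $\sigma\mathbb Ef(X)\ge\sigma f(\mathcal E(X))$ for every finitely supported $X\in[0,M]$.*
- *(d) Under Assumption 1, $f$ is $e^{2KM}$-Lipschitz, and $\sigma f(x)\ge e^{-KM}|x-y_0|$ whenever $\sigma(x-y_0)>0$.*

*Proof.* **Construction.** The highest atom, which we call the pool, travels from the original $x_n$ down to $y_0$. Let $a(y)$ be the atom being drained when the pool is at $y$. Either choice may be used at a switching point. For $y\ge x_n$, set $a(y)=x_1$.

Then $a$ is a nonincreasing step function on $[y_0,M]$, with $a\le y_0$. The inequality is strict unless $\nu$ is a point mass. For CVaR and a point mass, $f(x)=x-y_0$ satisfies (a)–(c). In every other case, $k(a(y)-y)$ is bounded on $(y_0,M]$.

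Define $F$ on $[y_0,M]$ by

$$F(y_0)=0,\qquad F'(y)=\exp\Big(-\int_{y_0}^y k(a(z)-z)\,dz\Big).$$

Define $G$ and $f$ by

$$G(x,y)=F(y)+F'(y)u(x-y),\qquad \sigma f(x)=\max_{y\in[y_0,M]}\sigma G(x,y).$$

The function $G(x,\cdot)$ is Lipschitz, and almost everywhere

$$\partial_yG(x,y)=F'(y)\,N_{a(y)-y}(x-y).$$

By Lemma 3, $\sigma\partial_yG\le0$ when $a(y)\le x\le y$. It is nonnegative when $x\le a(y)$ or $x\ge y$.

For $x\ge y_0$, the maximum is therefore attained at $y=x$. For $x=a(\bar y)$, monotonicity of $a$ shows that it is attained at $y=\bar y$. Hence, for $y\in[y_0,M]$,

$$f(y)=F(y),\qquad f(a(y))=F(y)+F'(y)\,u(a(y)-y). \tag{5}$$

**Proof of (a).** Consider a round that drains the atom $a$, and let $m(y)$ be the pool's mass at position $y$. Since $m(y)w(a-y)$ is constant, $m'=m/u(a-y)$.

Up to a constant, the mean of $f$ during this round is $m(y)(F(y)-f(a))$. By (5), its derivative is

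$$\frac{m}{u(a-y)}\big(-F'(y)u(a-y)\big)+mF'(y)=0.$$

The mean is conserved throughout OIP, and it ends at $f(y_0)=0$.

**Proof of (b).** For $\sigma=+1$, we have $f=F>0$ above $y_0$. For $\sigma=-1$, we have $f(x)\le G(x,y_0)=u(x-y_0)<0$ below $y_0$.

**Proof of (c).** Let $z=\mathcal E(X)$. Choose $\eta\in[0,M]$ with $z=\eta+\mathbb Eu(X-\eta)$. Choose $y\in[y_0,M]$ with $f(z)=G(z,y)$ and $y\ge z$. This is possible by (5) if $z\ge y_0$, and any optimizer works otherwise.

Since $\sigma f\ge\sigma G(\cdot,y)$ and $F'>0$, a sufficient condition for (c) is

$$\sigma\mathbb Eu(X-y)\ge\sigma u(z-y). \tag{6}$$

*Case 1: $\sigma u$ is convex.* This is the direct frame with $\sigma=-1$, or the mirrored frame with $\sigma=+1$. Using $z$ as a trial value in (2) gives $\sigma\mathbb Eu(X-z)\ge0$. Lemma 3 with $e=z-y$ now gives (6).

*Case 2: $\sigma u$ is concave and $\eta\le y$.* Apply Lemma 3 with $e=\eta-y$, followed by the tangent inequality for $\sigma u$:

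$$\sigma\mathbb Eu(X-y)\ge\sigma\big[u(\eta-y)+\ell(\eta-y)(z-\eta)\big]\ge\sigma u(z-y).$$

This is (6).

*Case 3: $\sigma u$ is concave and $\eta>y$.* Here $\sigma k\ge0$, so $\sigma F$ is concave. We use $G(\cdot,\eta)$ in place of $G(\cdot,y)$. Since $z\le y<\eta$,

$$\begin{aligned}\sigma\mathbb Ef(X)&\ge\sigma\big[F(\eta)+F'(\eta)(z-\eta)\big]\\&\ge\sigma\big[F(y)+F'(y)(z-y)\big]\\&\ge\sigma\big[F(y)+F'(y)u(z-y)\big]=\sigma f(z).\end{aligned}$$

The second inequality compares two tangents of $\sigma F$ to the left of both contact points. The third uses $\sigma u(x)\le\sigma x$.

**Proof of (d).** In either frame, $|1-u'|\le K|u|$. Integrating outward from zero gives

$$\ell\le e^{KM},\qquad |u(x)|\ge\frac{1-e^{-K|x|}}K\ge e^{-KM}|x|.$$

Also $F'\le e^{KM}$. Each $G(\cdot,y)$ is thus $e^{2KM}$-Lipschitz, and so is $f$. The last claim follows from $\sigma f(x)\ge\sigma G(x,y_0)=\sigma u(x-y_0)$. ∎

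## D Robust φ-Regularized Evaluation Results

**Proof of Proposition 1.** Join two trees with law $\nu$ under a new root, using probabilities $t$ and $1-t$. The law remains $\nu$, and the value varies continuously between the two original values. So every interior point of $I(\nu)$ is attained. Likewise, the one-step value of $B_p$ runs continuously from $0$ to $M$, which gives a calibrated $U$.

Given a tree with law $\nu$, replace each leaf $x$ by a tree with law $B_{U(x)}$ and value within $\varepsilon$ of $x$. The new law is $B_{\mathbb E_\nu U}$, and the value changes by at most $\varepsilon$. Letting $\varepsilon\to0$ proves part 2.

Replacing zero payoffs by lotteries on $\{0,M\}$ cannot lower a tree's value. Hence $V_+(B_p)$ is nondecreasing. Put $P_\pi=\mathbb E^\pi U(R)$. If $\hat\pi$ maximizes $P_\pi$, then

$$V^\pi\le V_+(B_{P_\pi})\le V_+(B_{P_{\hat\pi}})\le V_-(B_{P_{\hat\pi}})+\Gamma\le V^{\hat\pi}+\Gamma. \tag{7}$$

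This proves part 3. ∎

**Proof of Proposition 2.** Let $X$ equal $a$ with probability $\varepsilon$ and $y$ otherwise. Taking $\eta=y$ in (2) gives $\mathcal E(X)\ge y+\varepsilon u(a-y)$.

For the reverse bound, give $a$ probability $t\varepsilon$ in (1), where $t=\ell(a-y)$. This is feasible for small $\varepsilon$ and yields

$$\mathcal E(X)\le y+\varepsilon u(a-y)+\lambda(1-\varepsilon)\,\varphi\Big(\frac{1-t\varepsilon}{1-\varepsilon}\Big).$$

The last term is $O(\varepsilon^2)$, uniformly in $a,y\in[0,M]$.

With $\varepsilon=1-p^{1/n}$, backward induction on the chain is therefore an Euler scheme for $\dot y=u(a-y)$, started at $b$. Its local error is $O(n^{-2})$ and its total time is $\log(1/p)+O(1/n)$. Since $u$ is Lipschitz, its global error is $O(1/n)$. Along the differential equation, $\log w(a-y)$ has derivative $-1$, which gives (4). ∎

### D.1 Proof of Theorem 1

Take a tree with law $\nu$ and value $V$. Applying Lemma 4(c) at every node gives

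$$\sigma f(V)\le\sigma\mathbb E_\nu f=0.$$

By Lemma 4(b), $\sigma V\le\sigma v_\downarrow(\nu)$. The mirrored frame gives $\sigma V\ge\sigma v_\uparrow(\nu)$. For CVaR, the latter inequality is simply $V\ge x_1$.

For sharpness, induct on the number of atoms. A point mass is immediate. Otherwise, suppose the first round of OIP transfers mass $t$, moves the pool to $y$, and produces the law $\nu'$. By induction, some tree with law $\nu'$ has value arbitrarily close to $v_\downarrow(\nu')=v_\downarrow(\nu)$.

Replace its leaves of payoff $y$ by the chain of Proposition 2, with $a=x_1$, $b=x_n$ and $p=m_n/(m_n+t)$. If the pool merged with another atom, first branch at each such leaf in proportion to the two masses. Then replace only the pool's branch. The resulting law is $\nu$, and every inserted subtree has value arbitrarily close to $y$.

Thus $v_\downarrow(\nu)$ is approached. Under Assumption 1, the same argument approaches $v_\uparrow(\nu)$.

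For CVaR, use a long chain with total survival probability $m_1$ and exit probability at most $1-\alpha$ per step. Survival pays $x_1$, and exits draw from $\nu$ conditioned on $R>x_1$. By backward induction, each node of the chain puts probability at least $\alpha$ on the minimal value $x_1$. Its CVaR is therefore $x_1$. ∎

### D.2 Proof of Corollary 1

One round of OIP gives $v_\downarrow(B_p)=p_\downarrow^{-1}(p)$ and $v_\uparrow(B_p)=p_\uparrow^{-1}(p)$. Proposition 1 then gives the formula for $\Gamma$. These identities also show that $p_\downarrow$ and $p_\uparrow$ are calibrated, as is every function between them.

Suppose $\sigma=+1$. The tangent to $\log\ell$ at zero gives $\ell(x)\le e^{-x/\lambda'}$. So $|u|$ is at most its counterpart for KL with weight $\lambda'$. We have

$$p_\downarrow(x)=\exp\Big(-\int_x^M\frac{dz}{|u(-z)|}\Big),\qquad 1-p_\uparrow(x)=\exp\Big(-\int_{M-x}^M\frac{dz}{u(z)}\Big).$$

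For KL, both $p_\downarrow$ and $p_\uparrow$ equal $U_{\rm KL}$. Hence $p_\downarrow\le U_{\rm KL}\le p_\uparrow$. For $\sigma=-1$, the inequalities reverse. This proves part 1.

When $\sigma=+1$, Proposition 1 applied to $p_\uparrow$ and $p_\downarrow$ gives

$$p_\uparrow^{-1}\big(\mathbb Ep_\uparrow(R)\big)\le V^\pi\le p_\downarrow^{-1}\big(\mathbb Ep_\downarrow(R)\big). \tag{8}$$

For chi-square with $M\le2\lambda$, $p_\downarrow$ is affine in $(4\lambda+x)^{-1}$ and $p_\uparrow$ is affine in $(4\lambda-M+x)^{-1}$. So (8) is the stated harmonic-mean bound. For a single step, it is the classical variance bound on the difference of arithmetic and harmonic means.

For $B_p$, the odds $v/(M-v)$ of the upper and lower endpoints are respectively

$$\frac p{1-p}\cdot\frac{4\lambda}{4\lambda+M}\qquad\text{and}\qquad\frac p{1-p}\cdot\frac{4\lambda-M}{4\lambda}.$$

Call the first $o$, so that the second is $\theta o$. The width is $M\big[o/(1+o)-\theta o/(1+\theta o)\big]$. It is maximized at $o=\theta^{-1/2}$, which proves part 2.

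For CVaR, the upper bound in (8) holds with $p_\downarrow(x)=(x/M)^\alpha$. Also $I(B_p)=[0,Mp^{1/\alpha}]$ for $p<1$. Letting $p\uparrow1$ proves part 3. ∎

### D.3 Proof of Theorem 2

By (3), $Z_h=V_h^\pi\wedge\lambda$ satisfies the optimal stopping recursion $Z_h=\lambda\wedge(r_h+\mathbb EZ_{h+1})$. Hence

$$V^\pi=\min_\tau\mathbb E\Big[\sum_{h<\tau}r_h+\lambda\mathbf 1\{\tau<H\}\Big],$$

where $\tau$ ranges over stopping times in $\{1,\dots,H\}$.

The expression in brackets is at least $R\wedge\lambda$, which gives the lower bound. For the upper bound, stop at the first $h$ with $r_1+\dots+r_h>x$, or at $H$ if there is none. The expected cost is at most

$$c(x)=\mathbb E(R\wedge x)+\lambda\mathbb P(R>x).$$

To attain both bounds, choose a grid $0=g_0<\dots<g_J$ that contains the support of $\nu$ and has mesh at most one. Pay

$$r_h=(g_h-g_{h-1})\mathbf 1\{R\ge g_h\},\qquad 1\le h\le J.$$

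If the state at step 1 reveals $R$, the value is $\mathbb E(R\wedge\lambda)$.

If the state at step $h$ reveals only $R\wedge g_h$, the adversary can only choose the first step at which to stop a run that is still paying. The value is then $\min_jc(g_j)$. This equals $\min_xc(x)$, because $c$ is nondecreasing on each $[g_j,g_{j+1})$ and constant from $g_J$ on. The two models have the same law of the reward sequence.

For the ratio, rescale the formulas so that $\lambda=1$. Let $A(x)=\mathbb E(R\wedge x)$, which is concave. Almost everywhere, $A+A'=c\ge V_+$. Integrating gives $A(\beta)\ge(1-e^{-\beta})V_+$.

If $\beta=1$, this is the claim. Otherwise $M\le1+\beta$, so $A(1+\beta)=\mathbb ER\ge V_+$. Concavity gives

$$V_-=A(1)\ge\beta A(\beta)+(1-\beta)A(1+\beta)\ge(1-\beta e^{-\beta})V_+.$$

Since $V_+\le c(0)\le1$, it follows that $\Gamma\le\beta e^{-\beta}$.

For $\beta>0$, take $\mathbb P(R>x)=e^{-(x\wedge\beta)}$ on $[0,1+\beta)$, and zero afterward. Then $\min c=1$ and $A(1)=1-\beta e^{-\beta}$. Finitely supported laws approximate this one in $d_K$, and both formulas are continuous in that distance. This proves sharpness. ∎

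## E Learning Results

### E.1 Proof of Theorem 3

We first show that

$$|V_\pm(\nu)-V_\pm(\nu')|\le C\,d_K(\nu,\nu'). \tag{9}$$

Under Assumption 1, fix a frame and let $f$ be the certificate for $\nu$. Any tree with law $\nu'$ and value $V$ satisfies

$$\sigma f(V)\le\sigma(\mathbb E_{\nu'}f-\mathbb E_\nu f)\le Me^{2KM}d_K(\nu,\nu').$$

The last inequality follows by integration by parts. Lemma 4(d) gives $\sigma(V-y_0)\le Cd_K(\nu,\nu')$. Take the supremum over trees, exchange $\nu$ and $\nu'$, and repeat in the other frame to obtain (9).

In the TV model with $\lambda\le M$, the formulas of Theorem 2 are $(M+\lambda)$-Lipschitz in $d_K$. If $\lambda>M$, both equal the mean. So (9) holds here too.

Part 1 follows from (9) and Lemma 2.

For part 2, repeat (7) with $U_{\rm KL}$, which is calibrated by Corollary 1. By monotonicity and (9), the second inequality in (7) acquires an error of at most $C\varepsilon$.

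For part 3, Theorem 2 gives, for every $\pi\in\Pi$,

$$V^{\hat\pi}\ge\mathbb E^{\hat\pi}(R\wedge\lambda)\ge\mathbb E^\pi(R\wedge\lambda)-\lambda\varepsilon\ge(1-\beta e^{-\beta})V^\pi-\lambda\varepsilon.\qquad∎$$

### E.2 Proof of Theorem 4

Choose models $T_-$ and $T_+$ with return law $\nu$ and values within $\varepsilon$ of $V_-(\nu)$ and $V_+(\nu)$. By Appendices C and D.3, they can have the same horizon $H$ and the same law of the reward sequence. Unroll both into trees, so that each node determines its reward history. Let $J$ bound their numbers of nodes, and put $L=\lceil HN^2/\varepsilon\rceil$.

**The family.** There are $m=\lceil2/\varepsilon\rceil$ actions, and only the first action of an episode has any effect. One special action $i$ starts $T_+$, and every other action starts $T_-$.

Give each non-root node $z$ exactly $L$ copies $(z,j)$. A transition first selects the next node according to its tree, then selects a copy uniformly. All copies of a node have the same value. The backups (2) and (3) depend only on the law of the next value, so copying leaves robust values unchanged.

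An observed state records the initial action, the step, the reward history, and a token in $\{1,\dots,JL\}$. For each choice of the first three coordinates, assign tokens to the compatible copies by an injection. Unassigned states are unreachable and receive fixed, arbitrary transitions.

The family consists of all choices of $i$ and of the injections. Its members share their states and rewards, and there are $O(L)=O(N^2)$ states.

**Indistinguishability.** Let $\mathbb Q_i$ be the law of the learner's observations and output when action $i$ is special and the injections are independent and uniform. The injections can be sampled as needed: on its first visit, a copy receives a uniformly chosen unused token from its class.

Let $\mathbb Q_0$ be the experiment in which *every* visit receives a new unused token. Its observations depend on the trees only through the law of the reward sequence. Thus $\mathbb Q_0$ does not depend on $i$, even for an adaptive learner.

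The two experiments can be coupled to agree until some copy is visited twice. That requires two episodes to draw the same index $j$ at the same step. Hence

$$\mathrm{TV}(\mathbb Q_i,\mathbb Q_0)\le\frac{HN^2}{2L}\le\frac\varepsilon2.$$

**Certification.** Under $\mathbb Q_1$, the certificate's upper endpoint is at least $V_+(\nu)-\varepsilon$ with probability at least $1-\delta$. Under $\mathbb Q_2$, its lower endpoint is at most $V_-(\nu)+\varepsilon$ with probability at least $1-\delta$.

Since $\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le\varepsilon$, both events hold under $\mathbb Q_1$ with probability at least $1-2\delta-\varepsilon$. Some choice of injections achieves at least this average.

**Learning.** Under $\mathbb Q_0$, the output policy starts with some action $i$ with probability at most $1/m\le\varepsilon/2$. Under $\mathbb Q_i$, this probability is at most $\varepsilon$, and the same bound holds for some choice of injections.

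In that MDP, action $i$ has value at least $V_+(\nu)-\varepsilon$, while every other action has value at most $V_-(\nu)+\varepsilon$. ∎
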